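\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}
\newenvironment{reminder}[1]{\par\medskip\noindent{\bf Reminder of #1 }\em}{\par\medskip}

\newcommand{\F}{\mathbb{F}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tO}{\tilde{O}}

\title{Simpler Online Matrix-Vector Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the algorithm of Larsen and Williams [SODA'17] for \emph{Online Boolean Matrix-Vector Multiplication} (OMV). With no preprocessing, their randomized algorithm multiplies an $n\times n$ Boolean matrix by a stream of $2^{\omega(\sqrt{\log n})}$ vectors in $n^2/2^{\Omega(\sqrt{\log n})}$ amortized time per vector.

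We give a short proof of this theorem, with a deterministic algorithm. The algorithm scans each row until it meets a one, and skips blocks of zeroes that recent scans have already passed. It needs no reduction to vector-matrix-vector queries, no sampling, and no division of queries into cases. The only black box is Coppersmith's rectangular matrix multiplication, on which the original proof also depends.

In the cell probe model, with free preprocessing and words of $\Theta(\log n)$ bits, the same scan answers every query deterministically with $O(n^{3/2})$ probes.
\end{abstract}

\section{Introduction}

This paper is about the following problem. Matrix-vector products are Boolean, so the $i$th bit of $Av$ is $\bigvee_j (A(i,j)\wedge v[j])$.

\begin{problem}[Online Matrix-Vector Multiplication (OMV)]
A matrix $A\in\{0,1\}^{n\times n}$ is held in memory, and vectors $v_1,\ldots,v_t\in\{0,1\}^n$ arrive in turn. Each product $Av_k$ must be reported before the next vector arrives.
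\end{problem}

Henzinger, Krinninger, Nanongkai and Saranurak~\cite{HKNS15} conjectured that $t=n$ queries require $n^{3-o(1)}$ time, and derived lower bounds for many dynamic problems from this conjecture. At that point the best algorithm saved a factor of $\log^2 n$ over brute force~\cite{Wil07}. Larsen and Williams~\cite{LW17} then gave a randomized algorithm that saves a factor of $2^{\Omega(\sqrt{\log n})}$, uses no preprocessing, and attains its amortized bound for any $t=2^{\omega(\sqrt{\log n})}$.

Their proof has three layers. The first reduces OMV to queries of the form $u^TAv$, using~\cite{HKNS15,VW10}. The second is a six-step procedure for such queries. It samples once to detect dense submatrices, keeps a list of sparse submatrices together with the ones inside them, and samples again to decide between brute force and listing orthogonal vectors. The third layer does the listing, by modifying an algorithm of Abboud, Williams and Yu~\cite{AWY15} that rests on Coppersmith's rectangular matrix multiplication~\cite{Cop82}.

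We know of no simpler proof in the later literature. Chakraborty, Kamma and Larsen~\cite{CKL18} avoid the first layer by sampling in each row, but they work in the cell probe model, where computation is free. Cui, Liu and Woodruff~\cite{CLW26} recently saved a factor of $2^{\Omega(\sqrt{\log n})}$ by combinatorial means, but for offline matrix multiplication.

\subsection{Our Results}

\paragraph{A simpler OMV algorithm.}
We prove the theorem of Larsen and Williams~\cite[Theorem 1.1]{LW17} in the following form, which is stronger in that it uses no randomness. The model is the word-RAM with $\Theta(\log n)$-bit words. Logarithms are to base two, and $\tO$ hides $\poly(\log n)$ factors.

\begin{theorem}\label{thm:main}
There is a deterministic OMV algorithm with no preprocessing that, for every $A\in\{0,1\}^{n\times n}$ and every sequence of $t\ge 2^{\sqrt{\log n}/10}$ vectors, takes amortized time $\tO(n^2/2^{\sqrt{\log n}/20})=n^2/2^{\Omega(\sqrt{\log n})}$ per vector.
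\end{theorem}

The first two layers of the original proof are replaced by a left-to-right scan and one charging argument. The third is replaced by an explicit formula, which we prove in full. The one result we import is Coppersmith's theorem on the offline product of two thin matrices.

\paragraph{A simpler cell probe data structure.}
Larsen and Williams also showed that $O(n^{7/4}/\sqrt w)$ probes per query suffice in the cell probe model with word size $w$. Chakraborty, Kamma and Larsen~\cite{CKL18} obtained $O(n^{3/2}\sqrt{w}\log n)$ probes with a randomized query algorithm. Our scan reaches the exponent $3/2$ deterministically, in a few lines.

\begin{theorem}\label{thm:cell}
For word size $w\le n/\log n$, every $A\in\{0,1\}^{n\times n}$ can be stored along with $O(n^{3/2}\sqrt{w\log n})$ extra bits, so that a deterministic cell probe algorithm computes any product $Av$ with $O(n^{3/2}\sqrt{(\log n)/w})$ probes in the worst case.
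\end{theorem}

\subsection{Intuition}

To compute a bit of $Av$, walk along its row through the columns selected by $v$, and stop at the first one. A query then reads at most $n$ ones. All the other work is spent on zeroes, and $A$ has at most $n^2$ of those. So we would be done if we could avoid reading the same zero twice. Three observations get us close enough.
\begin{enumerate}
\item The zeroes passed during one query have a short description. Cut the columns into $g$ strips. In each strip, the rows that get all the way across form an all-zero rectangle with the selected columns. These $g$ rectangles miss only the strip in which a row stops, which costs $n/g$ per row.
\item We can afford to forget everything after $g^2$ queries, so there are never more than $g^3$ rectangles.
\item With so few rectangles, one thin matrix product tells us, for every row and every block of $g$ columns, whether the scan can skip that block. This takes $\tO(n^2/g)$ time for a suitable $g=2^{\Theta(\sqrt{\log n})}$.
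\end{enumerate}

Several of the ingredients are borrowed. Larsen and Williams~\cite{LW17} introduced the plan of saving rectangles from old queries, charging work to newly covered entries, and locating the uncovered entries by the polynomial method. Paying for one piece of the matrix per output one is the accounting behind the reductions in~\cite{VW10,HKNS15}. The third item is a version of Chan and Williams' derandomization~\cite{CW16} of~\cite{AWY15}. It uses the small-bias sets of Alon, Goldreich, H{\aa}stad and Peralta~\cite{AGHP92}, and the familiar identity $(-1)^z=1-2z$ for $z\in\{0,1\}$ does the job of the modulus-amplifying polynomials in~\cite{CW16}. Our contribution is the way the rectangles are chosen in the first two items. They contain no ones and every query supplies them, so there is nothing to sample, estimate or decide.

\section{Simpler Online Matrix-Vector Multiplication}

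We now prove the main theorem.

\begin{reminder}{Theorem~\ref{thm:main}}
There is a deterministic OMV algorithm with no preprocessing that, for every $A\in\{0,1\}^{n\times n}$ and every sequence of $t\ge 2^{\sqrt{\log n}/10}$ vectors, takes amortized time $\tO(n^2/2^{\sqrt{\log n}/20})=n^2/2^{\Omega(\sqrt{\log n})}$ per vector.
\end{reminder}

Treating out-of-range entries as zeroes, we may assume that $n$ is a sufficiently large power of two. Put
\[
s=\lfloor \sqrt{\log n}/20\rfloor, \qquad g=2^s .
\]
Divide the columns, from left to right, into \emph{strips} $S_1,\ldots,S_g$ of $n/g$ columns each. Divide each strip into \emph{blocks} of $g$ consecutive columns.

\paragraph{The data structure.}
We keep only a list $L$ of \emph{rectangles} $U_k\times V_k\subseteq[n]\times[n]$, each stored as two bit vectors. The list starts out empty. A position $(i,j)$ is \emph{covered} if it lies in a rectangle of $L$. Our invariant is that $A$ is zero at every covered position.

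We identify a query vector with its support $V\subseteq[n]$. For a row $i$ and a block $B$, call the pair $(i,B)$ \emph{open} if $(i,j)$ is uncovered for some $j\in B\cap V$. The following lemma, which does not involve $A$, is proved in Section~\ref{sec:open}.

\begin{lemma}\label{lem:open}
Given $V$ and a list of at most $g^3$ rectangles, we can determine which pairs $(i,B)$ are open in deterministic $\tO(n^2/g)$ time.
\end{lemma}

\paragraph{Query answering.}
On a query $V$, do the following.
\begin{enumerate}
\item {\bf Find the open pairs} using Lemma~\ref{lem:open}.
\item {\bf Scan.} For each row $i$, visit its open pairs $(i,B)$ from left to right, reading $A(i,j)$ for all $j\in B\cap V$, and stop when a one is read. Let $f(i)$ be the index of the strip where this happens, or $\infty$ if it never does. Output $1$ for row $i$ if $f(i)<\infty$, and $0$ otherwise.
\item {\bf Record.} For $\ell=1,\ldots,g$, append to $L$ the (possibly empty) rectangle
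\[
\{i : f(i)>\ell\}\times (V\cap S_\ell).
\]
If $L$ now has $g^3$ rectangles, empty it.
\end{enumerate}

\paragraph{Correctness.}
If $A(i,j)=1$ for some $j\in B\cap V$, then $(i,B)$ is open by the invariant. Hence $f(i)$ is the least $\ell$ such that row $i$ has a one in $V\cap S_\ell$, and is $\infty$ if there is no such $\ell$. So the output is correct, and the rectangles appended in step 3 contain only zeroes.

\paragraph{Running time.}
The list is emptied after every $g^2$ queries; call such a run of queries an \emph{epoch}. We claim that step 2 makes at most $2n^2$ visits in an epoch. Consider a visit to $(i,B)$, where $B\subseteq S_\ell$. Necessarily $\ell\le f(i)$.
\begin{itemize}
\item Suppose $\ell=f(i)$. A strip has $n/g^2$ blocks, so each query makes at most $n^2/g^2$ such visits. The epoch therefore has at most $n^2$ of them.
\item Suppose $\ell<f(i)$. Since $(i,B)$ is open, some position $(i,j)$ with $j\in B\cap V$ is uncovered. Charge the visit to this position. Step 3 covers it for the rest of the epoch, so no position is charged twice in the epoch. There are at most $n^2$ of these visits as well.
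\end{itemize}
A visit takes $O(g)$ time. Apart from its visits, a query takes $\tO(n^2/g+ng)=\tO(n^2/g)$ time. An epoch therefore costs $\tO(n^2g)$, and $t$ queries cost
\[
\lceil t/g^2\rceil\cdot\tO(n^2g)=\tO(tn^2/g+n^2g).
\]
As $g=\Theta(2^{\sqrt{\log n}/20})$ and $t=\Omega(g^2)$, this is $\tO(n^2/2^{\sqrt{\log n}/20})$ per query. Theorem~\ref{thm:main} thus follows from Lemma~\ref{lem:open}.

\subsection{Finding the Open Pairs}\label{sec:open}

We use Coppersmith's algorithm in the form below; see Williams~\cite[Lemma 2.3 and Appendix A]{Wil14} for the bound on the total number of operations.

\begin{theorem}[\cite{Cop82}]\label{thm:cop}
Let $N$ be sufficiently large, let $r\le N^{0.1}$, and let $p\le N^2$ be prime. The product of an $N\times r$ matrix and an $r\times N$ matrix over $\F_p$ can be computed deterministically in $N^2\cdot\poly(\log N)$ time.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:open}]
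Pad the list with empty rectangles, so that it consists of $U_k\times V_k$ for $k\in[d]$, where $d=g^3$. Let $q=gd=2^{4s}$.

\medskip\noindent\emph{A polynomial that detects the zero vector.}
Fix a basis to identify $\F_q$ with $\F_2^{4s}$, and write $\langle\cdot,\cdot\rangle$ for the dot product modulo two. For $x,y\in\F_q$, let $K_{x,y}=\{k\in[d] : \langle y,x^{k-1}\rangle=1\}$, where $x^0=1$. Define the integer polynomial
\[
P(z_1,\ldots,z_d)=\sum_{x,y\in\F_q}\ \prod_{k\in K_{x,y}}(1-2z_k).
\]
For $z\in\{0,1\}^d$, put $h_z(x)=\sum_{k}z_kx^{k-1}\in\F_q$. Since $1-2z_k=(-1)^{z_k}$, the product above equals $(-1)^{\langle y,h_z(x)\rangle}$. Its sum over $y$ is $q$ if $h_z(x)=0$, and $0$ otherwise. So $P(z)$ is $q$ times the number of roots of $h_z$ in $\F_q$. If $z\ne0$, then $h_z$ is a nonzero polynomial of degree less than $d$, and has fewer than $d=q/g$ roots. Therefore
\begin{equation}\label{eq:gap}
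P(0)=q^2, \qquad\text{and}\qquad 0\le P(z)<q^2/g \quad\text{for all nonzero } z\in\{0,1\}^d.
\end{equation}

Let $z(i,j)\in\{0,1\}^d$ have a one in coordinate $k$ exactly when $(i,j)\in U_k\times V_k$. Thus $z(i,j)=0$ if and only if $(i,j)$ is uncovered. Define
\[
\sigma(i,B)=\sum_{j\in B\cap V}P(z(i,j)).
\]
The sum has at most $g$ terms. By~\eqref{eq:gap}, the pair $(i,B)$ is open if and only if $\sigma(i,B)\ge q^2$. Moreover $0\le\sigma(i,B)\le gq^2=2^{9s}$, so it is enough to compute each $\sigma(i,B)$ modulo $m=2^{9s+1}$.

\medskip\noindent\emph{All the sums in one matrix product.}
Multiplying out gives
\[
P(z)=\sum_{T\subseteq[d]}c_T\prod_{k\in T}z_k,
\qquad\text{where}\qquad
c_T=(-2)^{|T|}\cdot\bigl|\{(x,y) : T\subseteq K_{x,y}\}\bigr|.
\]
Every term with $|T|>9s$ vanishes modulo $m$. The number of sets $T$ with $|T|\le 9s$ is
\[
r\le(d+1)^{9s}\le 2^{36s^2}\le n^{0.09}.
\]
For each of them let $U_T=\bigcap_{k\in T}U_k$ and $V_T=\bigcap_{k\in T}V_k$, with $U_\emptyset=V_\emptyset=[n]$. At $z=z(i,j)$, the monomial $\prod_{k\in T}z_k$ is $1$ if $(i,j)\in U_T\times V_T$ and $0$ otherwise. Hence $\sigma\equiv XY\pmod m$, where the $n\times r$ matrix $X$ and the $r\times(n/g)$ matrix $Y$ are given by
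\[
X(i,T)=\begin{cases}1&\text{if } i\in U_T,\\ 0&\text{otherwise,}\end{cases}
\qquad\qquad
Y(T,B)=\bigl(c_T\cdot|B\cap V\cap V_T|\bigr)\bmod m .
\]

\medskip\noindent\emph{Time.}
The field $\F_q$ and the sets $K_{x,y}$ can be built by brute force in $\poly(q)=n^{o(1)}$ time. Filling in $X$ and $Y$ from their definitions takes $\tO(r(n+q^2))=\tO(n^{1.09})$ time. The entries of the integer matrix $XY$ lie between $0$ and $rm<n$. We may therefore compute it over $\F_p$ for a prime $p\in(n,2n]$, which a sieve finds in $\tO(n)$ time. Let $N=n/g\ge n^{0.9}$, so that $r\le N^{0.1}$ and $p\le N^2$. Cut $X$ into $g$ matrices of $N$ rows each, and multiply each by $Y$ using Theorem~\ref{thm:cop}. This takes $g\cdot\tO(N^2)=\tO(n^2/g)$ time.
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete.

\subsection{The Scan in the Cell Probe Model}

When only memory accesses are counted, Lemma~\ref{lem:open} is unnecessary, and we can record exactly where the scan of each row stops.

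\begin{reminder}{Theorem~\ref{thm:cell}}
For word size $w\le n/\log n$, every $A\in\{0,1\}^{n\times n}$ can be stored along with $O(n^{3/2}\sqrt{w\log n})$ extra bits, so that a deterministic cell probe algorithm computes any product $Av$ with $O(n^{3/2}\sqrt{(\log n)/w})$ probes in the worst case.
\end{reminder}

For a query $V$, let $f_V(i)$ be the least $j\in V$ with $A(i,j)=1$, or $n+1$ if there is none. Put
\[
Z_V=\{(i,j) : j\in V,\ j<f_V(i)\}.
\]
The matrix $A$ is zero on $Z_V$, and $V$ and $f_V$ describe this set in $O(n\log n)$ bits. Let $\tau=n^{3/2}\sqrt{(\log n)/w}$, and note that $\tau\ge n$.

\paragraph{Preprocessing.}
We proceed greedily, as in~\cite{LW17}. As long as some $Z_V$ has more than $\tau$ positions outside the union of the sets stored so far, store it. At most $n^2/\tau$ sets are stored, and they occupy $O((n^3\log n)/\tau)=O(\tau w)=O(n^{3/2}\sqrt{w\log n})$ bits.

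\paragraph{Query answering.}
Given $V$, read all the stored sets with $O(\tau)$ probes. Scan each row from left to right through the columns of $V$, skipping positions in the stored sets and stopping at the first one. Only zeroes are skipped, so this computes the product. The scan reads at most $n\le\tau$ ones. The zeroes it reads are the positions of $Z_V$ outside the stored sets, and there are at most $\tau$ of these because the preprocessing has stopped. The query makes $O(\tau)$ probes in all, which proves Theorem~\ref{thm:cell}.

\section{Conclusion}

The Larsen--Williams bound is achieved by the naive row scan, once the scan remembers where it has recently been. The size of the saving is decided at a single point of the proof: a polynomial of degree $O(\log g)$ in $g^3$ variables has $2^{O(\log^2 g)}$ monomials, and we need this number to be a small power of $n$.

That same step is the only one that uses fast matrix multiplication. In view of~\cite{CLW26}, it is natural to ask whether a combinatorial algorithm can also save a factor of $2^{\Omega(\sqrt{\log n})}$ in the online setting.

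\begin{thebibliography}{HKNS15}

\bibitem[AGHP92]{AGHP92}
Noga Alon, Oded Goldreich, Johan H{\aa}stad, and Ren\'e Peralta.
Simple constructions of almost $k$-wise independent random variables.
\emph{Random Structures \& Algorithms}, 3(3):289--304, 1992.

\bibitem[AWY15]{AWY15}
Amir Abboud, Ryan Williams, and Huacheng Yu.
More applications of the polynomial method to algorithm design.
In \emph{SODA}, pages 218--230, 2015.

\bibitem[CKL18]{CKL18}
Diptarka Chakraborty, Lior Kamma, and Kasper Green Larsen.
Tight cell probe bounds for succinct Boolean matrix-vector multiplication.
In \emph{STOC}, 2018. arXiv:1711.04467.

\bibitem[CLW26]{CLW26}
Piaoyang Cui, Yiming Liu, and David P. Woodruff.
Combinatorial Boolean matrix multiplication in $n^3/2^{\Omega(\sqrt{\log n})}$ time.
arXiv:2611.06717, 2026.

\bibitem[Cop82]{Cop82}
Don Coppersmith.
Rapid multiplication of rectangular matrices.
\emph{SIAM Journal on Computing}, 11(3):467--471, 1982.

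\bibitem[CW16]{CW16}
Timothy M. Chan and Ryan Williams.
Deterministic APSP, orthogonal vectors, and more: Quickly derandomizing Razborov-Smolensky.
In \emph{SODA}, 2016.

\bibitem[HKNS15]{HKNS15}
Monika Henzinger, Sebastian Krinninger, Danupon Nanongkai, and Thatchaphol Saranurak.
Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture.
In \emph{STOC}, 2015. arXiv:1511.06773.

\bibitem[LW17]{LW17}
Kasper Green Larsen and Ryan Williams.
Faster online matrix-vector multiplication.
In \emph{SODA}, 2017. arXiv:1605.01695.

\bibitem[VW10]{VW10}
Virginia Vassilevska Williams and Ryan Williams.
Subcubic equivalences between path, matrix and triangle problems.
In \emph{FOCS}, 2010.

\bibitem[Wil07]{Wil07}
Ryan Williams.
Matrix-vector multiplication in sub-quadratic time (some preprocessing required).
In \emph{SODA}, 2007.

\bibitem[Wil14]{Wil14}
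Ryan Williams.
New algorithms and lower bounds for circuits with linear threshold gates.
In \emph{STOC}, 2014. Numbering refers to the full version, arXiv:1401.2444.

\end{thebibliography}

\end{document}
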